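# HOW MANY MOMENTS OF BOUNDED GROWTH DOES A PTAS FOR TSP NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlation dimension of Chan and Gupta bounds how fast the number of close *pairs* of points grows with the radius. Counting $q$-tuples instead gives a Rényi dimension $\dim_q$ for every real $q>1$, and each of these generalizes the doubling dimension. We ask for which $q$ the traveling salesman problem (TSP) has a randomized polynomial-time approximation scheme (PTAS) whenever $\dim_q$ is bounded. For $q>2$ we give one. For $1<q<2$ we rule one out, assuming that 3SAT on $s$ clauses has no randomized $2^{O(s^{1-\theta})}$-time algorithm for any $\theta>0$, and we show that this assumption is necessary. For correlation dimension itself, $q=2$, we prove that a PTAS exists for every dimension bound *if and only if* 3SAT can be solved in randomized time $2^{O(s/\log^C s)}$ for every $C$. The algorithms come from a polynomial-time reduction which, for fixed accuracy and dimension, replaces the input by directed TSP instances with $(\log n)^{1/(q-1)}(\log\log n)^{O(1)}$ vertices each.

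**Key words.** traveling salesman problem, approximation schemes, correlation dimension, Rényi dimension, Turing kernels

**AMS subject classifications.** 68W25, 68Q17

## 1. Introduction.

This paper studies how strongly the average growth of a metric must be controlled before TSP acquires a PTAS. On general metrics the problem is MAX-SNP hard [PY93]. If *every* ball grows slowly, that is, if the doubling dimension is bounded, there is a PTAS [BGK16].

Chan and Gupta [CG12] proposed a condition between these extremes. A metric has *correlation dimension* $\dim_C\le k$ if, in each of its nets, doubling $r$ multiplies the number of pairs within distance $r$ by at most $2^k$. Such a metric may contain a clique on $\sqrt n$ points. They gave a $(1+\varepsilon)$-approximation in time $\exp((\varepsilon^{-1}2^{\sqrt{\log n\log\log n}})^{4k})$. They asked for a faster one, and also whether other restrictions on growth would be of interest.

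Why should one count pairs? In the study of chaotic systems, correlation dimension is the case $q=2$ of a family that counts $q$-tuples [GP83, HP83]. We define the corresponding dimensions $\dim_q$ for finite metrics, with $\dim_2=\dim_C$. A larger $q$ penalizes dense regions more heavily, although cliques on $n^{1/q}$ points are still allowed. It turns out that Chan and Gupta's choice is the borderline case.

### 1.1. Our results and techniques.

All algorithms may be randomized, and succeed with probability at least $2/3$. The letter $s$ denotes the number of clauses of a 3SAT instance.

**Theorem 1.1** (correlation dimension). *The following are equivalent.*

(a) *For every $k$, TSP has a PTAS on metrics with $\dim_C\le k$.*

(b) *For every $C$, 3SAT can be solved in time $2^{O(s/\log^C s)}$.*

*Moreover, there are absolute constants $\varepsilon_0,c>0$ with the following property. For $k\ge c$ and $j\ge0$, a $(1+\varepsilon_0)$-approximation in time $n^{O((\log\log n)^j)}$ on metrics with $\dim_C\le k$ solves 3SAT in time $2^{O(s/\log^{k-j-c}s)}$.*

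The recent refutations of the exponential time hypothesis [Ope26, Cla26] are reported to achieve $C=1/2$ (see [JMNW26, Theorem 2.1]). To our knowledge, (b) is open. We do not decide (a); the theorem says that deciding it is the same problem as deciding (b).

On either side of $q=2$ the picture is simpler. The *satisfiability hypothesis* (SH) [SH90, MIT26], in its randomized form, says that 3SAT cannot be solved in time $2^{O(s^{1-\theta})}$ for any $\theta>0$.

**Theorem 1.2** (higher moments). *For $q>2$, TSP on metrics with $\dim_q\le k$ can be $(1+\varepsilon)$-approximated in time $f(\varepsilon,k,q)\,n^c$, where $c$ is an absolute constant.*

**Theorem 1.3** (lower moments). *SH holds if and only if, for every $q\in(1,2)$, there is a $k$ such that TSP has no PTAS on metrics with $\dim_q\le k$.*

The algorithmic parts of all three theorems follow from one reduction.

**Theorem 1.4** (small instances suffice). *Fix $q>1$, $k$, and $\varepsilon>0$. TSP on metrics with $\dim_q\le k$ can be $(1+\varepsilon)$-approximated in time $O(n^c)$, for an absolute constant $c$, given an oracle for exact directed TSP on instances with $O(K)$ vertices and integer weights $O(K^2)$, where*
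$$K=(\log n)^{1/(q-1)}(\log\log n)^{4k+4/(q-1)}.$$
*The hidden constants depend on $q,k,\varepsilon$.*

Implementing the oracle by dynamic programming [HK62] gives time $n^{O((\log\log n)^{4k+4})}$ for $q=2$. Hence, if (b) fails, the complexity of approximation for large $k$ and small fixed $\varepsilon$ is $n^{(\log\log n)^{\Theta(k)}}$.

The exponent $1/(q-1)$ has a simple source. At any one scale, net points with more than $\Lambda$ neighbors make up about a $\Lambda^{-(q-1)}$ fraction of the net. There are $\log n$ scales, so these points become negligible only when $\Lambda^{q-1}$ exceeds $\log n$. Our lower bound hides copies of a hard instance at every scale beside a long path. Expander-like growth inside the copies, together with some light padding, lets them be larger by any fixed power of $\log\log n$.

For the algorithm, a dynamic program over boundaries of size $K$ would be useless, since a faster SAT algorithm is not known to shrink its tables. We instead cut the input into *thin* pieces. Each consists of $O(K)$ clusters with boundaries of constant size, so that the only expensive step is a single choice among constant-size options for these clusters.

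### 1.2. Related work.

Approximation schemes based on portals are due to Arora [Aro98] for Euclidean spaces and to Talwar [Tal04] for doubling metrics. Bartal, Gottlieb, and Krauthgamer [BGK16] obtained the first PTAS for doubling metrics, and faster schemes followed [Got15, BBGH24]. We use two ideas from [BGK16]: removing heavy regions from the smallest scale upward, and letting the dynamic program choose among several sampled partitions.

Charging dense regions to the global optimum is the idea of [CG12, section 6]. Correlation dimension has since been studied in connection with spanners and near-neighbor search [Le20, Fil23]. We know of no published improvement to the running time of [CG12], and of no earlier evidence against a PTAS.

We also use Baker's shifting technique [Bak94], applied to scales. Lemma 4.4 is an elementary relative of the packing estimates in the analyst's traveling salesman theorem [Jon90, Sch07]. Theorem 1.4 resembles the approximate Turing kernels of [HKP20]. To pass from faster SAT algorithms to a PTAS, and only there, we use a sparsification lemma for TSP from a recent preprint (Fact 6.1).

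## 2. Rényi dimension: Definition and basic properties.

Let $(V,d)$ be a metric on $n$ points. Write $\mathbf B(x,r)$ for the closed ball and $\mathbf B_N(x,r)=\mathbf B(x,r)\cap N$. A *$\rho$-packing* has all pairwise distances greater than $\rho$. It is a *$\rho$-net* if every point is within distance $\rho$ of it. Logarithms are base 2, and $c$ denotes an absolute constant that may change between occurrences.

A *tour* of $A\subseteq V$ is a connected multigraph on points of $V$, with all degrees even, whose vertex set contains $A$. Any tour can be shortcut to a cycle on $A$. Let $\mathrm{TSP}(A)$ be the least weight of a tour of $A$, and let $\mathsf{OPT}=\mathrm{TSP}(V)$. Then $\mathrm{TSP}$ is monotone and $\mathrm{MST}\le \mathrm{TSP}\le2\,\mathrm{MST}$. A $\rho$-packing $A$ with at least two points has $\mathrm{TSP}(A)\ge\rho|A|$.

Throughout, $p=q-1>0$.

**Definition 2.1.** The *Rényi dimension* $\dim_q$ is the least $k\ge0$ such that, for all nets $N$ and all $r>0$,
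$$\sum_{x\in N}|\mathbf B_N(x,2r)|^{p}\le 2^{kp}\sum_{x\in N}|\mathbf B_N(x,r)|^{p}.$$

**Lemma 2.2** (few dense points). *Let $\dim_q\le k$, let $N$ be a $\rho$-net, and let $t,\Lambda\ge1$. At most $(2t)^{kp}\Lambda^{-p}\,\mathsf{OPT}/\rho$ points $x\in N$ have $|\mathbf B_N(x,t\rho)|>\Lambda$.*

*Proof.* We may assume $|N|\ge2$, so $|N|\le\mathsf{OPT}/\rho$. Since $\mathbf B_N(x,\rho)=\{x\}$, applying the definition $\lceil\log t\rceil$ times gives $\sum_x|\mathbf B_N(x,t\rho)|^p\le(2t)^{kp}|N|$. Now use Markov's inequality. ∎

The next lemma extends [CG12, Theorem 1.1] to all $q$, and to weighted points.

**Lemma 2.3.** *Suppose every $(r/2)$-packing has at most $\lambda$ points in any ball of radius $3r$. For weights $\mu\ge0$, let $\Psi_\mu(r)=\sum_x\mu(x)\mu(\mathbf B(x,r))^p$. Then $\Psi_\mu(2r)\le\lambda^q\,\Psi_\mu(r)$. In particular, $\dim_q$ is at most $4q/p$ times the doubling dimension.*

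*Proof.* Take an $(r/2)$-net, and let $\mu_y$ be the weight of the Voronoi cell of the net point $y$. Cells have diameter at most $r$, so $\Psi_\mu(r)\ge\sum_y\mu_y^q$. Write $y\sim y'$ if $d(y,y')\le3r$. By convexity,
$$\Psi_\mu(2r)\le\sum_y\Big(\sum_{y'\sim y}\mu_{y'}\Big)^q\le\lambda^{q-1}\sum_y\sum_{y'\sim y}\mu_{y'}^q\le\lambda^q\sum_y\mu_y^q.$$
For the last claim, let $\mu$ be the indicator of a net. If the doubling dimension is $\delta$, we may take $\lambda=2^{4\delta}$. ∎

## 3. Hardness of approximation.

**Theorem 3.1.** *There are absolute constants $\varepsilon_0,c>0$ such that the following holds. Fix $1<q\le2$ and an integer $\kappa\ge1$, and put $k=(q\kappa-1)/p$. In time $\exp(O(s^p(\log s)^{(c-k)p}))$, a 3SAT instance can be transformed into a number $w$ and a metric with $\dim_q\le k+c/p$. If the formula is satisfiable, then $\mathsf{OPT}\le w$. Otherwise $\mathsf{OPT}>(1+\varepsilon_0)w$.*

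We start from the following known reduction. It is the quasi-linear PCP theorem [Din07], followed by two reductions with linear blowup: to bounded occurrence [PY91], and then to Hamiltonicity [PY93, YI10, Gol20].

**Fact 3.2.** *There are constants $\gamma\in(0,1)$, $\Delta$, $c$ and a polynomial-time reduction from 3SAT to graphs $G$ with $m=O(s\log^c s)$ vertices and maximum degree $\Delta$, with the following property. If the formula is satisfiable, $G$ is Hamiltonian. Otherwise, every cyclic order of the vertices has at least $\gamma m$ consecutive pairs that are not adjacent.*

We assume that $m$ is large in terms of $q$ and $\kappa$.

### 3.1. The construction.

*The gadget.* Give the edges of $G$ length 1. Add a heap-shaped binary tree on the same vertices, with edges of length 2. Let $\Gamma$ be the shortest-path metric. Let $L$ be the power of two with $4\log m\le L<8\log m$, so that $\operatorname{diam}\Gamma\le L$. The gadget has three properties.

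(G1) $\mathrm{TSP}(\Gamma)=m$ in the satisfiable case, and $\mathrm{TSP}(\Gamma)\ge(1+\gamma)m$ otherwise.

(G2) Balls of radius $R$ have at most $(\Delta+4)^R$ points.

(G3) For $\rho\le2L$, every $\rho$-packing has at most $2m\,2^{-\rho/16}$ points.

For (G3), go up $\lfloor\rho/8\rfloor$ steps in the tree and back down. This shows that a ball of radius $\rho/2$ has at least $\min(m,2^{\lfloor\rho/8\rfloor})\ge2^{\rho/16}/2$ points. These balls are disjoint for a packing.

*The blocks.* Put
$$h=\lceil m^p/L^{(k-1)p}\rceil,\qquad W=2^{\lceil6h/p\rceil},\qquad A=8/\gamma.$$
Then $h\ge m^{p/2}$ and $W^{1/q}\le W/2^{3h}$. The metric consists of *blocks*, each with a *width* that is at least its diameter.

1. *Path.* There are $W$ one-point blocks of width $1/2$.
2. *Gadgets.* For each $0\le a<h$, there are $\lceil AW/(hm2^a)\rceil$ copies of $\Gamma$, scaled by $2^a$, of width $2^aL$.
3. *Padding.* For each $0\le b\le h+\log L$, there is a block $\Pi_b$ of width $2^b$. Its points are the strings $(z_0,z_1,\dots,z_{\min(b,\log L)})$, where $z_0$ takes $B_b=\lceil(W/2^b)^{1/q}\rceil$ values and every other coordinate takes $2^\kappa$ values. Strings that first differ in coordinate $l$ are at distance $2^{b-l}$.

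Place the blocks at points of the real line, with the path blocks consecutive. The gap between neighboring blocks is the sum of their widths. Points of different blocks are at the distance between their positions.

This is a metric in which all distances are at least 1, and each block is farther than its width from all other points. It has $O(W)=2^{O(h)}$ points.

### 3.2. The gap and the dimension.

**Lemma 3.3.** *Let $w_0\ge AW$ be the sum of $2^am$ over all gadget blocks. Then $\mathsf{OPT}\le(1+\gamma/2)w_0$ in the satisfiable case, and $\mathsf{OPT}\ge(1+\gamma)w_0$ otherwise.*

*Proof.* An edge between two blocks is at least as long as the sum of their widths. When we shortcut a tour to one block, each excursion is replaced by an edge no longer than that block's width. Hence $\mathsf{OPT}\ge\sum_X\mathrm{TSP}(X)$, where $X$ ranges over the blocks. By (G1), this gives the lower bound.

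Conversely, $\mathsf{OPT}$ is at most $\sum_X\mathrm{TSP}(X)$ plus four times the sum of the widths. The path contributes $2W\le\gamma w_0/4$. In the satisfiable case, the gadgets contribute $(1+4L/m)w_0$. The padding contributes $o(W)$, because $|\Pi_b|\le2W^{1/q}L^\kappa$. ∎

**Lemma 3.4.** *The metric has $\dim_q\le k+c/p$.*

*Proof.* Let $N$ be a $\rho$-net and let $\Psi(r)=\sum_{x\in N}|\mathbf B_N(x,r)|^p$. Let $\Psi_X$ be the same sum for $N\cap X$ alone. We must show that $\Psi(2r)\le c\,2^{kp}\Psi(r)$. Every net with $\rho<1$ is the whole space, so we may assume $\rho\ge1/2$. We may also assume $2r>\rho$, since otherwise $\Psi(2r)=\Psi(r)$.

*Step 1: Only wide blocks matter.* Call a block *wide* if its width exceeds $r$. A block $X$ of width greater than $2r$ contributes exactly $\Psi_X(2r)$ to $\Psi(2r)$. The other blocks contribute $\Psi_\mu(2r)$, where $\mu$ puts weight $|N\cap X|$ at the position of each such block $X$.

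On the line, Lemma 2.3 applies with $\lambda=12$, so $\Psi_\mu(2r)\le144\,\Psi_\mu(r)$. In $\Psi_\mu(r)$, a block that is not wide contributes what it contributes to $\Psi(r)$. A wide block contributes $|N\cap X|^q=\Psi_X(2r)$. Therefore
$$\Psi(2r)\le144\Big(\Psi(r)+\sum_{X\text{ wide}}\Psi_X(2r)\Big).\tag{3.1}$$
Wide path blocks add at most $|N|\le\Psi(r)$ to the last sum. We are done unless some other block is wide, so assume $r<2^hL$.

Let $2^j$ be the least power of two exceeding $\rho$, and put $\sigma=W/2^j$. Then $\sigma\ge W/(2^{h+2}L)$. Let $\tau$ be the largest power of two that is at most $\min(L,r/2^j)$, or $\tau=1$ if $r<2^j$.

For $b\ge j$, the set $N\cap\Pi_b$ is a $\rho$-net of $\Pi_b$. It therefore has exactly $B_bv^\kappa$ points, where $v=\min(2^{b-j},L)$. Since $q\kappa=kp+1$,
$$\sigma2^{j-b}v^{kp+1}\le|N\cap\Pi_b|^q\le4\sigma2^{j-b}v^{kp+1}.\tag{3.2}$$

*Step 2: $\Psi(r)\ge\sigma\tau^{kp}/4$.* Each net point covers at most $2\rho+1\le4\rho$ path points, so $\Psi(r)\ge|N|\ge\sigma/4$. This settles the case $\tau=1$. If $\tau>1$, take $2^b=2^j\tau\le r$. All points of $\Pi_b$ are within distance $r$ of one another, so (3.2) gives $\Psi(r)\ge\sigma\tau^{kp}$.

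*Step 3: Wide padding.* At most one $b$ has $r<2^b\le2r$. If $b<j$, this block contributes at most $1\le\sigma$. Otherwise $v\le2\tau$, and by (3.2) it contributes at most $4\sigma(2\tau)^{kp}$.

When $2^b>2r$, balls of radius $2r$ in $\Pi_b$ have at most $L^\kappa$ points. All such blocks together contribute at most $(h+\log L+1)\cdot2W^{1/q}L^{2\kappa}\le\sigma$.

*Step 4: Wide gadgets.* Put $\rho_a=\rho/2^a$ and $R_a=2r/2^a$. If the gadgets of scale $2^a$ are wide, then $\rho_a<2L$. By (G2) and (G3), they contribute at most
$$8A\,\sigma\,\rho_a2^{-\rho_a/16}\,\xi_a,\qquad\text{where }\xi_a=\min\big((\Delta+4)^{R_a},m\big)^p/h.$$
If $(\Delta+4)^{R_a}\le\sqrt m$, then $\xi_a\le1$. Otherwise $R_a\ge L/c$, so $r/2^j\ge R_a/(4\rho_a)\ge L/(4c\rho_a)$. Since $\tau\ge\frac12\min(L,r/2^j)$, this gives $L\le\tau(2+8c\rho_a)$. Hence
$$\xi_a\le m^p/h\le L^{kp-p}\le\tau^{kp}(2+8c\rho_a)^{kp}/L^p.$$

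The numbers $\rho_a$ form a geometric progression with ratio 2. Thus $\sum_a\rho_a2^{-\rho_a/16}$ is bounded by an absolute constant. The same sum with the extra factor $(2+8c\rho_a)^{kp}$ is bounded in terms of $k$ and $p$, and so is at most $L^p$ for large $m$. All wide gadgets therefore contribute at most $c\,\sigma\tau^{kp}$.

Substituting Steps 2–4 into (3.1) proves the lemma. ∎

Theorem 3.1 follows with $w=(1+\gamma/2)w_0$ and $\varepsilon_0=\gamma/4$.

## 4. Decomposing a metric into thin pieces.

From now on, fix $q$, $k$, and a sufficiently small power $\varepsilon$ of $1/2$. The notation $O(\cdot)$ may hide these parameters, but $c$ remains absolute. We assume that $n$ is large, since small instances can be solved exactly. Put
$$M=\varepsilon^{-3},\qquad g=2^M,\qquad Q=2g/\varepsilon^2.$$

Scale the metric to have diameter $n/\varepsilon$, and let $h=\lceil\log(n/\varepsilon)\rceil$. For powers of two $\rho$, construct nested $\rho$-nets $N_\rho\supseteq N_{2\rho}$ greedily from the top down. Let $\pi_\rho$ map each point to a nearest point of $N_\rho$. The fibers of $\pi_\rho$ are called *cells*. A *$\lambda$-component* of a set is a component of the graph that joins its points at distance at most $\lambda$.

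**Definition 4.1.** A set $F$ is *sparse below $r$* if $\mathrm{TSP}(A)\le Q\operatorname{diam}A$ for all $A\subseteq F$ with $\operatorname{diam}A\le r$. It is *thin at scale $r$* if, in addition, it is a union of $O(K)$ sets of diameter at most $r$.

If $F$ is sparse below $r$, then a $\rho$-packing in $F$ of diameter at most $D\le r$ has at most $\max(1,QD/\rho)$ points. We call this the *packing bound*.

The goal of this section is Theorem 4.8, which reduces TSP to thin sets.

### 4.1. Three tools.

For a multigraph $H$, let $H[S]$ consist of its edges with both ends in $S$. A *cross point* of $S$ is a point of $S$ incident to an edge that leaves $S$. The first tool is a form of the usual patching lemma.

**Lemma 4.2** (patching). *Let $H$ be a tour, and let $\mathcal S$ be a family of disjoint sets that each meet $V(H)$. For $S\in\mathcal S$, let $\tau_S$ be a tree containing all cross points of $S$. Then:*

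(i) *$\mathrm{TSP}(V(H)\cap S)\le w(H[S])+2w(\tau_S)$.*

(ii) *Deleting every $H[S]$ and adding one or two copies of each edge of every $\tau_S$ gives a tour of all vertices of the trees and of $V(H)\setminus\bigcup\mathcal S$.*

*Proof.* If $H$ lies inside one set $S$, then (i) is trivial and the doubled tree proves (ii). Otherwise, let $J_S$ be the set of points of $S$ with an odd number of edges leaving $S$. Its size is even, so it is the set of odd vertices of a subforest of $\tau_S$.

The set $J_S$ is the odd set of $H[S]$. It is also the odd set, within $S$, of the graph left after the deletions. Add $\tau_S$ and the subforest to each of these two graphs. The tree restores connectivity, and the subforest restores parity. ∎

The second tool is Bartal's partition with exponential radii [Bar96]. We treat the sampling of real radii as a unit-cost operation.

**Lemma 4.3** (random partition). *Let $X$ be an $R$-net of $F$, let $\alpha\ge1$, and suppose $|X\cap\mathbf B(y,3R)|\le e^\alpha$ for all $y\in F$. We can sample a partition of $F$ into at most $|X|$ clusters of diameter at most $4R$ with the following property. If $A\subseteq F$ has diameter $\theta R$ and $\alpha\theta\le1/2$, the expected number of clusters meeting $A$ is at most $1+6\alpha\theta$. In particular, any $u,v$ are separated with probability at most $6\alpha\,d(u,v)/R$.*

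*Proof.* Order $X$. Independently give each center $x$ the radius $R(1+z_x)$, where $z_x\in[0,1]$ has density proportional to $e^{-\alpha z}$. Assign each point to the first ball containing it.

A ball *splits* $A$ if it meets $A$ without containing it. The density at $z$ is at most $\alpha(\Pr[z_x\ge z]+2e^{-\alpha})$. Hence
$$\Pr[x\text{ splits }A]\le\alpha\theta\big(\Pr[x\text{ meets }A]+2e^{-\alpha}\big).$$
At most $e^\alpha$ centers can meet $A$.

Stop at the first ball that contains $A$, and let $Y$ count the balls that split $A$ before we stop. Whether we reach $x$ is independent of $z_x$. Summing over $x$ therefore gives $\mathbf EY\le\alpha\theta(\mathbf EY+1+2)$, and so $\mathbf EY\le6\alpha\theta$. At most $Y+1$ clusters meet $A$. ∎

The third tool holds in every metric. For $t\ge1$, call $x\in N_\rho$ *$t$-crowded* if $|\mathbf B_{N_\rho}(x,t\rho)|>48t$. Let $C_\rho(t)$ be the number of such points. Summing $\rho|N_\rho|$ over all scales can lose a factor of $\log n$, but summing over crowded points does not.

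**Lemma 4.4** (crowded points). $\sum_\rho\rho\,C_\rho(t)\le8\lceil\log(48t)\rceil\,\mathsf{OPT}$, *where $\rho$ ranges over all powers of two.*

*Proof.* Embed $V$ isometrically in $\ell_\infty^n$, and draw an optimal tour with straight segments to get a connected curve. Let $\Phi(r)$ be the infimum of $\sum\operatorname{diam}E$ over finite covers of the curve by sets $E$ of diameter at most $r$. The function $\Phi$ is nonincreasing and lies in $[0,\mathsf{OPT}]$. By telescoping, it suffices to prove
$$\rho\,C_\rho(t)/8\le\Phi(\rho/8)-\Phi(6t\rho).$$

Assume $C_\rho(t)>0$. Let $X$ be a maximal $2t\rho$-packing of the crowded points, and let $Y$ be the set of net points within $2t\rho$ of $X$. Then $|Y|\ge C_\rho(t)$ and $|Y|\ge48t|X|$.

Take any cover by sets of diameter at most $\rho/8$. For $y\in Y$, the function $d(y,\cdot)$ takes every value in $[0,\rho/4]$ on the curve. So the sets meeting $\mathbf B(y,\rho/4)$ have total diameter at least $\rho/4$. No set does this for two different points $y$.

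Replace all these sets by the balls $\mathbf B(x,3t\rho)$, $x\in X$. The result is a cover by sets of diameter at most $6t\rho$. Its cost is smaller by at least $\rho|Y|/4-6t\rho|X|\ge\rho|Y|/8$. ∎

### 4.2. Removing heavy regions.

**Algorithm 1.**

1. Let $U\leftarrow N_1$, and pick $j_0\in\{1,\dots,M\}$ uniformly at random.
2. For $D=2^{j_0},2^{j_0}g,2^{j_0}g^2,\dots$, up to the first value that is at least $\operatorname{diam}V$:
   - Let $Z$ be the set of *heavy* points, those $y\in U$ with $\mathrm{MST}(\mathbf B_U(y,D))>D/\varepsilon^2$.
   - Draw an exponential variable $\zeta$ with mean 1. Let $\Omega_D=\{y\in V:d(y,Z)\le(1+\zeta)D\}$.
   - For each $D$-component $S$ of $\Omega_D$ that meets $U$, output $S\cap U$ as a *slab* of level $D$.
   - Let $U\leftarrow(U\setminus\Omega_D)\cup N_D$.
3. Output $U$ as the *final set*.

The nets are nested, so $N_D\subseteq U$ when level $D$ begins. Hence $U$ only shrinks.

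**Lemma 4.5.** *Every slab of level $D$ is sparse below $D/g$, and the final set is thin.*

*Proof.* We show by induction that $U$ is sparse below $D/g$ before level $D$, and below $D$ after it. Initially this is vacuous, because $N_1$ is a 1-packing.

Let $A$ be a set of surviving points with $D/g<\operatorname{diam}A\le D$. Heavy points survive only if they lie in the $D$-packing $N_D$, so $A$ contains a point $y$ that is not heavy. Then $\mathrm{TSP}(A)\le\mathrm{TSP}(\mathbf B_U(y,D))\le2D/\varepsilon^2\le Q\operatorname{diam}A$. At the last level, $D\ge\operatorname{diam}V$. ∎

Let $Y$ be the sum of $\mathrm{TSP}(F)$ over all slabs and the final set. Let $P=\sum_DD\,|\pi_{\varepsilon D}(\Omega_D)|$, summed over the levels used.

**Lemma 4.6.** $\mathbf EY\le(1+c\varepsilon)\mathsf{OPT}$ *and* $\mathbf EP\le c\varepsilon\,\mathsf{OPT}$.

*Proof.* For the analysis we maintain a tour $H$ of $U$, starting with an optimal tour of $V$. At level $D$, write $\pi=\pi_{\varepsilon D}$, and apply Lemma 4.2 to the components $S$ of $\Omega_D$ that meet $V(H)$.

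The tree $\tau_S$ consists of a spanning tree of $\pi(S)$ and an edge from each cross point $u$ to $\pi(u)$. The spanning tree has weight at most $2D|\pi(S)|$, and the sets $\pi(S)$ are disjoint for different $S$. Since $N_D\cap S\subseteq\pi(S)$, the new $H$ is a tour of the new $U$.

Let $\Theta$ be the total weight of all the trees. The edges that ever belong to $H$ weigh at most $\mathsf{OPT}+2\Theta$, and each is deleted at most once. By Lemma 4.2(i),
$$Y\le\mathsf{OPT}+4\Theta.\tag{4.1}$$

*Cross points.* Charge $\varepsilon D$ to an edge for each of its ends at which it leaves a component at level $D$. Consider an edge of length $\ell$ from the time it is created. The levels with $D<\ell$ charge it at most $4\varepsilon\ell$ in total.

At a level with $D\ge\ell$, the edge is deleted if both ends lie in $\Omega_D$. The distances of its ends from $Z$ differ by at most $\ell$. So, given the past,
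$$\Pr[\text{exactly one end in }\Omega_D]\le(e^{\ell/D}-1)\Pr[\text{both ends in }\Omega_D]\le\frac{2\ell}D\Pr[\text{deleted at this level}].$$
These levels therefore charge it at most $2\varepsilon\ell$ in expectation. Summing over all edges,
$$\mathbf E\Theta\le6\varepsilon(\mathsf{OPT}+2\,\mathbf E\Theta)+2\,\mathbf EP.\tag{4.2}$$

*Heavy balls.* Let $X_D$ be a maximal $4D$-packing of the heavy points at level $D$. For $x\in X_D$, the set $\mathbf B_U(x,D)$ lies in one slab $F$. Draw an optimal tour of $F$ in $\ell_\infty^n$.

Let $u,v$ be consecutive points of $\mathbf B_U(x,D)$ on this tour. The arc between them has length at least $d(u,v)$ inside $\mathbf B(x,2D)$. Indeed, it either stays in that ball or crosses an annulus of width $D$ twice. So the tour has length at least $\mathrm{TSP}(\mathbf B_U(x,D))>D/\varepsilon^2$ inside $\mathbf B(x,2D)$. These balls are disjoint, and hence
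$$\sum_DD\,|X_D|\le\varepsilon^2Y.\tag{4.3}$$

*Net points.* Put $i=\lceil6+\zeta\rceil$. All of $\pi(\Omega_D)$ lies within distance $iD$ of $X_D$. For $x\in X_D$, either $\mathbf B(x,iD)$ contains at most $96i/\varepsilon$ points of $N_{\varepsilon D}$, or all of these points are $(2i/\varepsilon)$-crowded. Thus
$$|\pi(\Omega_D)|\le(96i/\varepsilon)|X_D|+C_{\varepsilon D}(2i/\varepsilon).$$
The variable $i$ is independent of the past, and it takes the value $l$ with probability at most $e^{7-l}$. Each power of two is used as a level with probability at most $1/M$. By (4.3) and Lemma 4.4,
$$\mathbf EP\le c\varepsilon\,\mathbf EY+\frac c{M\varepsilon}\sum_{l\ge1}e^{-l}\log\frac{96l}\varepsilon\,\mathsf{OPT}\le c\varepsilon(\mathbf EY+\mathsf{OPT}).\tag{4.4}$$

All these random variables are bounded. For small $\varepsilon$, inequalities (4.1), (4.2), and (4.4) give $\mathbf E\Theta,\mathbf EP\le c\varepsilon\,\mathsf{OPT}$, and the lemma follows. ∎

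### 4.3. Splitting the slabs.

So far we have not used the dimension. It enters when we split the slabs into thin sets.

**Lemma 4.7** (one round of splitting). *Let $Z\subseteq F\subseteq V$, and let $R$ and $\alpha\ge1$ be powers of two. Suppose every $R$-packing in $F$ has at most $e^\alpha$ points within distance $3R$ of any point of $F$. Put $\lambda=R/\alpha$ and*
$$\nu=\big|\pi_{\varepsilon\lambda}(\{y\in F:d(y,Z)\le4R\})\big|.$$
*We can sample a partition of $F$ into a remainder $F_0\subseteq F\setminus Z$ and parts $S$ of diameter at most $4R$. The expected number of parts is at most $2\nu$, and*
$$\mathbf E\Big[\mathrm{TSP}(F_0)+\sum_S\mathrm{TSP}(S)\Big]\le(1+c\varepsilon)\mathrm{TSP}(F)+c\lambda\nu.$$

*Proof.* Sample the partition of Lemma 4.3. The parts are the $\lambda$-components of the clusters that meet $Z$. The other clusters form $F_0$.

Write $\pi=\pi_{\varepsilon\lambda}$. A cell has diameter at most $2\varepsilon\lambda$. It therefore meets at most one part in each cluster, and at most $1+12\varepsilon\le2$ clusters in expectation. So $\mathbf E\sum_S|\pi(S)|\le2\nu$, which also bounds the expected number of parts.

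Apply Lemma 4.2 to an optimal tour of $F$, with trees $\tau_S$ built from $\pi(S)$ as in the proof of Lemma 4.6. An edge of length $\ell$ leaves a part only if the clusters separate its ends or $\ell>\lambda$. This has probability at most $6\ell/\lambda$. Hence $\mathbf E\sum_Sw(\tau_S)\le12\varepsilon\,\mathrm{TSP}(F)+4\lambda\nu$. By Lemma 4.2, the quantity in the statement is at most $\mathrm{TSP}(F)+4\sum_Sw(\tau_S)$. ∎

**Theorem 4.8.** *If $\dim_q\le k$, we can sample in polynomial time a family of subsets of $N_1$, each thin at a known scale $O(n)$, and a multigraph $J$. Adding $J$ to arbitrary tours of these sets gives a tour of $V$, and*
$$\mathbf E\Big[w(J)+\sum_F\mathrm{TSP}(F)\Big]\le(1+c\varepsilon)\mathsf{OPT}.$$

*Proof.* Run Algorithm 1. Let $\alpha_1\in[\ln n,2\ln n)$ and $\alpha_2\in[\log^2h,2\log^2h)$ be powers of two. For $i=1,2$, put
$$t_i=24g\alpha_2\alpha_i/\varepsilon,\qquad\Lambda_i=(ht_i/\varepsilon)^{1/p}(2t_i)^k.$$
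Then $\Lambda_2=O(K)$. For large $n$ we also have $\Lambda_2\le\Lambda_1=h^{O(1)}$ and $4Q\Lambda_1\le e^{\alpha_2}$.

Consider a slab of level $D$. Let $r=D/g$, and define $\deg(y)=|N_{r/2}\cap\mathbf B(y,5\alpha_2D)|$. Apply Lemma 4.7 three times, first to the slab and then to the successive remainders.

| Round | $Z$ | $R$ | $\alpha$ |
|---|---|---|---|
| 1 | points with $\deg>\Lambda_1$ | $r/4$ | $\alpha_1$ |
| 2 | points with $\deg>\Lambda_2$ | $r/4$ | $\alpha_2$ |
| 3 | all points | $\alpha_2D$ | $\alpha_2$ |

The hypothesis of the lemma is trivial in round 1. In rounds 2 and 3, the ball $\mathbf B(y,3R)$ meets at most $\Lambda_1$ cells of $N_{r/2}$. By the packing bound, each cell contains at most $4Q$ points of an $R$-packing in the slab. So the hypothesis holds in these rounds too.

The parts from rounds 1 and 2 have diameter at most $r$. Each part from round 3 meets at most $\Lambda_2$ cells of $N_{r/2}$. Thus all parts are thin at scale $r$, and no remainder is left. Our family consists of the parts and the final set.

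We next bound $\sum D\nu$ over all applications of the lemma. Different slabs of one level are more than $D$ apart, so they count different net points. Round 3 has $\lambda=D$, and contributes at most $P$.

In round $i\le2$, let $\rho=\varepsilon r/(4\alpha_i)$. Every counted point of $N_\rho$ is within $2r$ of a point with $\deg>\Lambda_i$. It therefore has more than $\Lambda_i$ points of $N_\rho$ within distance $6\alpha_2D=t_i\rho$. By Lemma 2.2, this round contributes at most
$$(D/\rho)(2t_i)^{kp}\Lambda_i^{-p}\,\mathsf{OPT}\le\varepsilon\,\mathsf{OPT}/h$$
per level. There are at most $h$ levels, so $\mathbf E\sum D\nu\le c\varepsilon\,\mathsf{OPT}$. Since $\lambda\le D$ in every round, Lemmas 4.6 and 4.7 give $\mathbf E\sum_F\mathrm{TSP}(F)\le(1+c\varepsilon)\mathsf{OPT}$.

Finally, $J$ contains two copies of each of the following:

- for each slab $S\cap U$ of level $D$, a spanning tree of $\pi_{\varepsilon D}(S)$ and a shortest edge from this tree to $N_D$;
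- for each part of that slab, an edge from one of its points $y$ to $\pi_{\varepsilon D}(y)$;
- an edge from each point outside $N_1$ to its nearest point of $N_1$.

The first two kinds have expected weight at most $c\,\mathbf E[P+\sum D\nu]$. The third has weight at most $2n\le\varepsilon\,\mathsf{OPT}$. Every part of level $D$ is joined to a point of $N_D$, and that point survives the level. Downward induction on the level shows that the union is connected. ∎

## 5. Reducing a thin piece to a small instance.

**Theorem 5.1.** *Let $F\subseteq N_1$ be thin at a scale $r=O(n)$. In time $O(n^c)$, with one call to the oracle of Theorem 1.4, we can find a tour of $F$ with expected weight at most $(1+c\varepsilon)\mathrm{TSP}(F)$.*

Assume $|F|\ge3$, and let $T$ be an optimal cycle through $F$. Applying Lemma 4.2(ii) to a minimum spanning tree of $C\subseteq F$ shows that $w(T[C])\le2\,\mathrm{MST}(C)$. Therefore
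$$w(T[C])\le2Q\operatorname{diam}C\qquad\text{whenever }\operatorname{diam}C\le r.\tag{5.1}$$

### 5.1. Clusters and portals.

Put $\beta=\lceil\sqrt{\log n}\rceil$ and $r_i=r/(2\beta^i)$. Clusters of depth $i$ will have diameter at most $r_i$. We stop at the first depth $\ell\ge1$ with $r_\ell<1$, where all clusters are single points. Thus $\ell\le(2+o(1))\log n/\log\log n$.

The *top* clusters, of depth 0, come from one sample of Lemma 4.3, with $R=r/8$ and $\alpha_0=\ln(8Q)$. The packing bound verifies the hypothesis, and shows that there are $O(K)$ top clusters.

For each cluster $C$ of depth $i-1$, take $\lceil3\log n\rceil$ independent samples of Lemma 4.3, with $R=r_i/4$ and $\alpha=\ln(4Q\beta)$. Each has at most $4Q\beta$ parts. Recurse on all parts of all samples. In total this creates $n\lceil3\log n\rceil^{\ell+1}=n^{3+o(1)}$ clusters at most.

Call a sample *good* if it cuts at most $48\alpha\,w(T[C])/r_i$ edges of $T[C]$. By (5.1), this number is $O(\beta\log\beta)$. By Markov's inequality, each sample is good with probability at least $1/2$. Choose good samples from the top down. Whatever the top clusters are, with probability at least $1-1/n$ this produces a complete *good hierarchy*, since it involves at most $n\ell$ choices.

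Fix an order on $F$. The *hub* of a cluster is its first point. Its *portals* are a net of the cluster that contains the hub.

- At depth 0, the net has radius $\varepsilon r_0/\alpha_0$. There are at most $b=\lceil Q\alpha_0/\varepsilon\rceil=O(1)$ portals.
- At depth $i\ge1$, the net has radius $r_i/\beta^4$. There are $O(\beta^4)$ portals.

Each cluster has its own copies of its portals, and distances between copies are inherited from $V$.

**Lemma 5.2.** *Given a good hierarchy, there is a tour $T'$ on portal copies, containing all copies at depth $\ell$, with these properties.*

(i) *Every edge joins copies belonging to sibling clusters, or to a cluster and its parent. The top clusters count as siblings.*

(ii) *The children of any one cluster have at most $B=O(\beta\log\beta)$ used copies in total.*

(iii) *$w(T')\le(1+\varepsilon)w(T)+c\varepsilon r\chi/\alpha_0$, where $\chi$ is the number of edges of $T$ cut by the top clusters.*

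*Proof.* Let $uv$ be an edge of $T$ that is first cut at depth $i$. For $j\ge i$, define a copy $u_j$ in the depth-$j$ cluster of $u$. It is the portal nearest to $u$ if $j=i=0$ or $1\le i\le j\le i+3$, and it is the hub otherwise. Define $v_j$ in the same way. Replace $uv$ by the path
$$u_\ell,\dots,u_i,v_i,\dots,v_\ell.$$
Also join the hub copy of each cluster above depth $\ell$ to the copy of the same point in a child, by two edges of length zero. The result is a tour satisfying (i).

Consider the children of $C$. A used copy other than a hub comes from an edge cut by the partition of $C$ or of one of its three nearest ancestors. These partitions are good, which gives (ii).

The detour for $uv$ is at most $2\sum_j(d(u,u_j)+d(v,v_j))$. For $i=0$ this is at most $c\varepsilon r/\alpha_0$, as $\beta$ is large. For $i\ge1$ it is at most $16r_i/\beta^4$. By goodness, the detours of the second kind total at most $c\alpha\ell\,w(T)/\beta^4=o(w(T))$. ∎

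By Lemma 4.3, $\mathbf E\chi\le48\alpha_0w(T)/r$. So the bound in (iii) has expectation at most $(1+c\varepsilon)w(T)$.

### 5.2. The dynamic program.

We may assume $B\ge b$. A *configuration* of a cluster $C$ consists of a nonempty set $A$ of at most $B$ of its portal copies, a subset $A_{\rm odd}\subseteq A$, and a partition of $A$.

A *partial solution* for this configuration is a multigraph on $A$ and on copies belonging to descendants of $C$. It must contain a copy of every point of $C$ and have odd set $A_{\rm odd}$. Each of its components must meet $A$, and the components must induce the given partition.

We fill the table from the bottom up. To compute an entry for $C$, we enumerate:

- one of the sampled partitions of $C$;
- configurations of the children, with at most $B$ copies in total;
- a multigraph with at most $4B$ edges on these copies and $A$.

We keep the cheapest valid combination. The limit on edges loses nothing. Indeed, from any multigraph we may keep a spanning forest and delete cycles among the other edges, which preserves components and parities.

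There are $\beta^{O(B)}=n^{o(1)}$ combinations per cluster. By induction and Lemma 5.2, each top cluster has an entry with the same configuration as the portion of $T'$ belonging to it, and with no greater weight. Substituting these entries into $T'$ gives a tour $T''$ with $w(T'')\le w(T')$.

### 5.3. Assembling the top clusters.

If there is just one top cluster, we return its entry with $A=\{\text{hub}\}$. Otherwise we must choose one of $O(1)$ entries for each top cluster and join them up. We encode this choice as a directed TSP instance.

Let $G$ be a stored partial solution of a top cluster, with boundary $A$. A *pattern* for $G$ is a list of at most $2b^2$ ordered pairs from $A$, called *links*, such that:

- each link lies within one component of $G$, and every component contains a link;
- the links, viewed as edges with loops allowed, have the same odd set as $G$;
- their total metric length is at most $w(G)$.

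Give each link a cost that is at least its length, so that the costs in the pattern sum to $w(G)$. Links of different patterns are distinct objects. Each top cluster has $O(1)$ patterns.

Consider closed walks that consist of links, at their costs, and direct moves, at their metric lengths. Call such a walk *complete* if, for every top cluster, it traverses all links of one of that cluster's patterns.

**Lemma 5.3.** *A complete walk can be converted into a tour of $F$ of no greater weight. If a good hierarchy exists, some complete walk costs at most $w(T'')$.*

*Proof.* For the first claim, choose a fully traversed pattern for each cluster. Replace one traversal of each of its links, all together, by the corresponding graph $G$. Replace all other link traversals by direct moves, and identify copies with points of $F$. The first two conditions on patterns preserve connectivity and parity.

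For the second claim, cut an Euler circuit of $T''$ at every visit to a top-level copy. Each segment is either an edge between two top clusters or a walk inside one stored graph $G$. Replace each walk by the pair of its ends, and add a loop at each top-level copy. Whenever a pair within a cluster occurs at least three times, delete two occurrences.

The resulting multigraph is connected and has even degrees. Orient it along an Euler circuit. The pairs in each cluster then form a pattern for its graph $G$, and the circuit is the required walk. ∎

*Proof of Theorem 5.1.* For each top cluster, every way of selecting one link from each of its patterns defines a *group* of links. A set of links meets all groups of a cluster if and only if it contains a whole pattern. There are $m=O(K)$ groups, each of size $O(1)$.

Create a node $(\mathcal G,e)$ for each group $\mathcal G$ and link $e\in\mathcal G$. The cost of going from $(\mathcal G,e)$ to $(\mathcal G',e')$ is zero if $e=e'$. Otherwise it is the distance from the end of $e$ to the start of $e'$, plus the cost of $e'$.

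A cycle through one node of each group uses at least two different links, so it pays for every link that it uses. It therefore gives a complete walk of the same cost. Conversely, given a complete walk, assign each group to a link on the walk and skip the unassigned links. This gives such a cycle of no greater cost.

Cap all costs at $2\,\mathrm{MST}(F)$, and round them up to multiples of $\varepsilon\,\mathrm{MST}(F)/m$. In this unit they are integers of size $O(K)$.

Now apply the transformation of Noon and Bean [NB93]. Arrange the nodes of each group in a directed cycle of arcs of weight zero. For nodes $x,y$ in different groups, add an arc from the predecessor of $x$ to $y$. Its weight is the cost of going from $x$ to $y$, plus a fixed penalty $O(K^2)$ that exceeds $m$ times the largest cost. An optimal Hamiltonian cycle enters each group exactly once. If it enters at $x$, it leaves from the predecessor of $x$. So one oracle call finds the cheapest cycle through the groups.

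Return the resulting tour or a doubled minimum spanning tree, whichever is lighter. We also use the tree if the construction fails. Suppose a good hierarchy exists. The rounded optimum is then at most $w(T'')+\varepsilon\,\mathrm{MST}(F)$. If the cycle uses no capped cost, its true cost satisfies this bound, and otherwise the doubled tree does. The case of no good hierarchy has probability at most $1/n$ and adds at most $2\,\mathrm{TSP}(F)/n$ to the expectation. ∎

## 6. Proofs of the main theorems.

*Proof of Theorem 1.4.* Apply Theorem 5.1 to each set produced by Theorem 4.8. The expected excess over $\mathsf{OPT}$ is at most $c\varepsilon\,\mathsf{OPT}$, and the excess is nonnegative. Use Markov's inequality and rescale $\varepsilon$. ∎

*Proof of Theorem 1.2.* For $q>2$ we have $K=o(\log n)$. The algorithm of [HK62] answers each oracle call in time $2^{O(K)}=n^{o(1)}$. ∎

To answer the calls with a SAT algorithm, we need formulas of nearly linear size. Suitable sparsification lemmas were found by Koana, Kumabe, and Nederlof and by Ajaykrishnan, Lokshtanov, Saurabh, and Xue (see the accounts in [JMNW26, WRI26]). We use the following form.

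**Fact 6.1** ([WRI26, Lemma 3.1]). *Given a digraph on $m$ vertices with integer arc weights and an integer $3\le u\le m$, one can list $2^{O(m\log u/u)}$ spanning subgraphs with at most $128mu$ arcs each. The time is $2^{O(m\log u/u)}$ times a polynomial in the input size. If the digraph has a Hamiltonian cycle, some listed subgraph contains one of minimum weight.*

**Lemma 6.2.** *Suppose 3SAT can be solved in time $2^{\varphi(s)}$, with $\varphi$ nondecreasing. For any integer $3\le u\le\sqrt K$, an oracle call can be answered with error probability at most $2^{-n}$ in time*
$$O(n)\cdot2^{O(K\log u/u)+\varphi(O(Ku\log K))}.$$

*Proof.* Instances with fewer than $u$ vertices are solved directly. Otherwise apply Fact 6.1, and fix a root in each listed subgraph. Introduce one bit per arc and an $O(\log K)$-bit position per vertex.

A circuit of size $O(Ku\log K)$ checks three conditions: every vertex has exactly one chosen arc in each direction; positions increase by one along each chosen arc that does not enter the root; and the total weight is below a given bound. These conditions describe the Hamiltonian cycles below that bound. Convert the circuit to 3SAT. Binary search and self-reduction find an optimum with $K^{O(1)}$ calls, and we repeat each call $O(n)$ times. ∎

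*Proof of Theorem 1.1.* Assume (b), and fix $k$. Here $K=\log n\,(\log\log n)^a$ with $a=4k+4$, and $\log K=\Theta(\log\log n)$. Take $u=\lceil\log^{a+1}K\rceil$ and $C=2a+3$. Both terms in the exponent of Lemma 6.2 are then $o(\log n)$, so Theorem 1.4 gives (a).

For the quantitative statement, apply Theorem 3.1 with $q=2$. Choose the largest $\kappa$ for which its dimension bound is at most $k$; this has $2\kappa-1\ge k-c$. The resulting metric has $\log n=O(s/\log^{k-c}s)$, and hence $\log\log n=O(\log s)$. The assumed approximation algorithm therefore decides satisfiability in time $2^{O(s/\log^{k-j-c}s)}$. Taking $j=0$ and letting $k$ grow shows that (a) implies (b). ∎

*Proof of Theorem 1.3.* Let $1<q<2$, and apply Theorem 3.1 with $\kappa=1$. A PTAS for $\dim_q\le1+c/p$ would solve 3SAT in time $\exp(O(s^p\log^cs))$. Since $p<1$, this contradicts SH.

Conversely, suppose 3SAT can be solved in time $2^{O(s^{1-\theta})}$ for some $0<\theta<1$. Take $u=\lceil K^{\theta/2}\rceil$. The exponent in Lemma 6.2 is then $O(K^{1-\theta/3})$. For $2-\theta/3<q<2$ and every $k$, this is $o(\log n)$. Theorem 1.4 gives a PTAS for all these classes. ∎

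## 7. Summary and conclusions.

Bounding any moment of growth beyond the second is enough for a PTAS, and under SH no lower moment is enough. For correlation dimension, a PTAS for all dimension bounds is equivalent to saving every power of the logarithm in the exponent for 3SAT.

Several questions remain. Our reduction is randomized, and its dependence on $\varepsilon$ is very large. For $q=2$, the power of $\log\log n$ is $4k+4$ in the upper bound and $k-O(1)$ in the conditional lower bound. Finally, Theorem 3.1 needs the dimension to exceed an unspecified constant, and it would be interesting to know what happens for the smallest correlation dimensions.

## REFERENCES

[Aro98] S. Arora, *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems*, J. ACM, 45 (1998), pp. 753–782.

[Bak94] B. S. Baker, *Approximation algorithms for NP-complete problems on planar graphs*, J. ACM, 41 (1994), pp. 153–180.

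[Bar96] Y. Bartal, *Probabilistic approximation of metric spaces and its algorithmic applications*, in FOCS, 1996, pp. 184–193.

[BBGH24] S. Banerjee, Y. Bartal, L.-A. Gottlieb, and A. Hovav, *Novel properties of hierarchical probabilistic partitions and their algorithmic applications*, in FOCS, 2024.

[BGK16] Y. Bartal, L.-A. Gottlieb, and R. Krauthgamer, *The traveling salesman problem: Low-dimensionality implies a polynomial time approximation scheme*, SIAM J. Comput., 45 (2016), pp. 1563–1581.

[CG12] T.-H. H. Chan and A. Gupta, *Approximating TSP on metrics with bounded global growth*, SIAM J. Comput., 41 (2012), pp. 587–617.

[Cla26] Claude (Anthropic), *A $2^{o(n)}$ time algorithm for 3-SAT*, preprint, 2026.

[Din07] I. Dinur, *The PCP theorem by gap amplification*, J. ACM, 54 (2007), article 12.

[Fil23] A. Filtser, *Labeled nearest neighbor search and metric spanners via locality sensitive orderings*, in SoCG, 2023; arXiv:2211.11846.

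[Gol20] O. Goldreich, *On testing Hamiltonicity in the bounded degree graph model*, ECCC TR20-109, 2020.

[Got15] L.-A. Gottlieb, *A light metric spanner*, in FOCS, 2015.

[GP83] P. Grassberger and I. Procaccia, *Measuring the strangeness of strange attractors*, Phys. D, 9 (1983), pp. 189–208.

[HK62] M. Held and R. M. Karp, *A dynamic programming approach to sequencing problems*, J. SIAM, 10 (1962), pp. 196–210.

[HKP20] E.-M. C. Hols, S. Kratsch, and A. Pieterse, *Approximate Turing kernelization for problems parameterized by treewidth*, in ESA, 2020.

[HP83] H. G. E. Hentschel and I. Procaccia, *The infinite number of generalized dimensions of fractals and strange attractors*, Phys. D, 8 (1983), pp. 435–444.

[JMNW26] A. Jabal Ameli, N. Mohrin, J. Nederlof, and S. Wang, *A subexponential-time algorithm for the traveling salesperson problem*, arXiv:2612.27184, 2026.

[Jon90] P. W. Jones, *Rectifiable sets and the traveling salesman problem*, Invent. Math., 102 (1990), pp. 1–15.

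[Le20] H. Le, *A PTAS for subset TSP in minor-free graphs*, in SODA, 2020; arXiv:1804.01588.

[MIT26] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, *ETH is dead, long live SH*, arXiv:2611.02650, 2026.

[NB93] C. E. Noon and J. C. Bean, *An efficient transformation of the generalized traveling salesman problem*, INFOR, 31 (1993), pp. 39–44.

[Ope26] OpenAI, *The exponential time hypothesis is false*, preprint, 2026.

[PY91] C. H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, J. Comput. System Sci., 43 (1991), pp. 425–440.

[PY93] C. H. Papadimitriou and M. Yannakakis, *The traveling salesman problem with distances one and two*, Math. Oper. Res., 18 (1993), pp. 1–11.

[Sch07] R. Schul, *Characterization of subsets of rectifiable curves in Hilbert space—the analyst's TSP*, J. Anal. Math., 103 (2007), pp. 331–375.

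[SH90] R. E. Stearns and H. B. Hunt III, *Power indices and easier hard problems*, Math. Systems Theory, 23 (1990), pp. 209–225.

[Tal04] K. Talwar, *Bypassing the embedding: Algorithms for low dimensional metrics*, in STOC, 2004, pp. 281–290.

[WRI26] T. Y. Wu, D. Reichman, and N. Itty, *A randomized subexponential algorithm for TSP with arbitrary real weights*, arXiv:2612.29550, 2026.

[YI10] Y. Yoshida and H. Ito, *Query-number preserving reductions and linear lower bounds for testing*, IEICE Trans. Inf. Syst., E93-D (2010), pp. 233–240.
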